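# Keeping Many Options Open

Claude

*Autonomous unpublished manuscript*

**Abstract**

An experimenter seeks a single success among any number of independent projects. The projects share a technology with a strictly decreasing success rate, as exponential bandits do, and may differ in their initial prospects. Each idle project costs $\kappa$ per unit of time until it is irreversibly discarded. With two exponential projects, Forand showed that either the worse project is always discarded at once, or it is developed first on a non-negligible set of beliefs. I prove such a dichotomy for every rank. There is a threshold $\kappa_m$ at or above which $m$ projects are never kept, and below which the $m$-th best project is developed first on an open set of initial states. The thresholds decline like $m^{-2}$, and I find the exact constant. I also solve the problem for any number of projects, by a recursion of one-dimensional stopping problems. 'Going-with-the-loser' can at most double the experimenter's payoff, and this bound is sharp. With an abundant supply of identical, profitable projects, the share of discounted successes that come from losers tends to one half as maintenance costs vanish.

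## 1 Introduction

A firm that holds many research projects can usually develop only a few at a time. The others tie up staff and equipment while they wait. The firm must decide how many to keep and in what order to develop them. These decisions interact, because a weak project that is tried early can also be dropped early.

Forand (2010, 2015) introduced this trade-off into an exponential bandit model with two risky projects. His main result is that, unless the worse project is always discarded immediately, it is developed first on a set of beliefs of positive measure. He calls this 'going-with-the-loser'. The result does not say how far down a large portfolio the reversal reaches, how much it is worth, or how often it occurs.

This paper answers these questions for any number of projects with a common technology and a common maintenance cost $\kappa$. The technology can have any smooth, bounded, strictly decreasing success rate with bounded slope.

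- **How far down.** The $m$-th best project is developed first on an open set of initial states if and only if $\kappa$ is below a threshold $\kappa_m$. The limit of $m^2\kappa_m$ is explicit (Proposition 1).
- **In what order.** Every optimal strategy consists of nested rounds of culling. For fixed primitives, this gives a solution to any accuracy in a number of steps that is polynomial in the number of projects (Proposition 2).
- **How much.** An experimenter who discards optimally, but always develops the best remaining project, earns at least half of the optimal payoff. No larger fraction can be guaranteed (Proposition 3).
- **How often.** With abundant identical, profitable projects and $\kappa\to0$, an initial period of culling removes a fraction $\pi/(\pi+2)$ of the projects kept. Losers deliver half of all discounted successes (Proposition 4).

An example shows where the gain comes from. Three identical projects each yield a flow of $3-x$, net of trial costs, after $x$ units of unsuccessful trials. An idle project costs $1$ per unit of time. Ignore discounting and the chance that the search ends early, as is appropriate in the limit used for Proposition 3.

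An experimenter who stays with the winner must share its time equally among the projects it holds. When these yield $z$ each, lowering $z$ by $dz$ on $m$ projects earns $m(z-m+1)\,dz$. The best such plan holds two projects until $z=2$ and one afterwards, and earns $5$. Suppose instead that the experimenter runs the first project for one unit of time, the second for two and the third for three, discarding each in turn. This earns $\frac12+2+\frac92=7$, although the first two projects are run while a better one is idle. With many projects the ratio of the two payoffs approaches two.

The closest work is Forand's; I compare with the 2010 version and use its numbering. The model, the two-project dichotomy (his Proposition 2), the two-project policy (his Proposition 3) and the two-project discarding boundary are his. He also proves a culling rule for three projects (his Proposition 4), notes that it extends to more, and suggests that a full characterisation could be reached by induction. The nesting in my Proposition 2 develops that rule. The new contributions are the recursion, the thresholds for higher ranks and their asymptotics, and Propositions 3 and 4.

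Exponential bandits follow Keller et al. (2005), and Banks and Sundaram (1994) study the related friction of switching costs. In Fershtman and Pavan (2025) and Wu (2026) the number of alternatives is also endogenous, and Wu uses a continuum limit. There the experimenter pays to create options, whereas here it pays to hold them.

Several tools are borrowed. Lemma 1 is the interchange argument of Gittins and Jones (1974), which Forand also uses. Decompositions into nested blocks are familiar from scheduling (Sidney, 1975). Bounding a payoff by an expected maximum is in the spirit of Weber (1992) and Kleinberg et al. (2016). The asymptotic lower bound puts a price on the experimenter's time, a Lagrangian device used for bandits by Whittle (1988).

Section 2 presents the model and Section 3 the benchmark. Section 4 contains the main result and the optimal policy. Section 5 measures the value and the frequency of going-with-the-loser. All proofs are in the Appendix.

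## 2 Model

There are $n$ independent projects. Project $i$ has an *age* $y_i$, which starts at $s_i\in\mathbb R$ and rises one for one with the time spent trying it. Label the projects so that $s_1\le\dots\le s_n$. A project of age $y$ succeeds at rate $h(y)$ while on trial. The first success pays $1$ and ends the problem. With $m\ge1$ projects maintained, the flow cost is $k+(m-1)\kappa$, where $k,\kappa>0$. Discarding is free and irreversible. The discount rate is $r>0$.

Throughout, $h:\mathbb R\to(0,\infty)$ is continuously differentiable, $h'<0$, both $h$ and $h'$ are bounded, and $h(\bar s)=k$ for some $\bar s$. Younger projects are thus more promising. Forand's model, with beliefs in $(0,1)$ and $k<G$, is the case
$$h(y)=Gp,\qquad p=\frac1{1+e^{Gy}},$$
where $p$ is the belief that the project is good. His costs $\overline k$ and $\underline k$ are my $k$ and $\kappa$.

A *strategy* describes behaviour in the absence of a success. It consists of discarding dates $d_i\in[0,\infty]$ and nondecreasing paths $y_i(t)$, with $y_i(0)=s_i$ and $y_i$ constant after $d_i$. Experimentation ends at $T=\max_i d_i$, and $\sum_i(y_i(t)-s_i)=t$ for $t\le T$. Time can therefore be shared.

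Let $m(t)=\#\{i:d_i>t\}$. The strategy *keeps* project $i$ if $d_i>0$, so it keeps $M=m(0)$ projects. Project $i$ is *tried at $t$* if $t$ is in the support of the measure $dy_i$. A maintained project is a *winner* if no maintained project is strictly younger, and a *loser* otherwise.

### 2.1 Preliminaries: Payoffs and Losses

Define
$$\lambda(y)=r+h(y),\qquad c_m=r+k+(m-1)\kappa,\qquad \lambda_t=\sum_i\lambda(y_i(t))\,\dot y_i(t).$$
The discounted probability of reaching date $t\le T$ without a success is
$$D(t)=\exp\Big(-\sum_i\int_{s_i}^{y_i(t)}\lambda(y)\,dy\Big)\le e^{-rt}.$$
Since $\dot D=-\lambda_tD$, the payoff is
$$V=\int_0^T(\lambda_t-c_{m(t)})D\,dt=1-L,\qquad\text{where}\quad L=D(T)+\int_0^Tc_{m(t)}D\,dt.\tag{1}$$
I call $L$ the *loss*. The paths are 1-Lipschitz, so the Arzelà–Ascoli theorem and dominated convergence show that an optimal strategy exists. Let $L_m(y)$ be the least loss with $m$ projects that all have age $y$.

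Since $1=D(T)+\int_0^T\lambda_tD\,dt$, every constant $\lambda_0$ satisfies
$$\lambda_0L-c_1=(\lambda_0-c_1)D(T)+\int_0^T\big[\lambda_0\kappa(m(t)-1)+c_1(\lambda_0-\lambda_t)\big]D\,dt.\tag{2}$$

Three consequences of (1) will be used repeatedly.

*Monotonicity.* Giving a project's trials and discarding date to a younger project, in its place, weakly lowers the loss. It does so strictly if there are any such trials.

*Insertion.* Take a continuation with loss $\ell$ that does not use a given project of age $y$. Preceding it by a trial of that project of length $\epsilon$, with $m$ projects maintained, changes the loss by $(c_m-\lambda(y)\ell)\epsilon+o(\epsilon)$.

*Continuation.* Along an optimal strategy, the continuation loss $\ell(t)$ is the least loss from the current state. Ages rise and options disappear, so $\ell$ is nondecreasing. Also $0<\ell\le1$, and for almost all $t<T$,
$$\dot\ell(t)=\lambda_t\ell(t)-c_{m(t)}\ge0.\tag{3}$$

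## 3 Benchmark: Staying-with-the-Winner

A strategy *stays with the winner within a set $S$* on an interval if only the youngest members of $S$ are tried there. It then raises a common *floor* $y$, and each member's age is the larger of $y$ and its age at the start of the interval. A strategy *stays with the winner* if it only ever tries winners. Such a strategy may discard any projects at any dates.

The following lemma gives the part of this rule that survives under optimal discarding.

**Lemma 1.** *Under an optimal strategy, if $j$ is tried at $t$, $i$ is tried at $t'$, and $t<t'<d_j$, then $y_j(t)\le y_i(t')$. Furthermore, $T<\infty$.*

After trying a project, the experimenter cannot turn to a strictly more promising one until the first has been discarded.

## 4 Optimal Experimentation with Many Projects

### 4.1 When to Discard a Project

**Lemma 2.** *There are constants $\epsilon_m>0$, independent of $n$ and of the initial ages, for which the following holds. Suppose that an optimal strategy discards $j$ at $d>0$, and that $m$ projects are maintained just before $d$.*

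*i. If $0<\epsilon\le\min\{\epsilon_m,d\}$ and nothing is discarded in $(d-\epsilon,d)$, then only $j$ is tried in that interval. In particular, no other project is discarded at $d$.*

*ii. At $d$, project $j$ is strictly older than the other $m-1$ projects.*

*iii. $\lambda(y_j(d))\,\ell(d)=c_m$.*

Thus an optimal strategy that keeps $M$ projects goes with the loser before each of its first $M-1$ discards at positive dates. Part iii is the many-project form of Forand's discarding boundary.

### 4.2 When to Go with the $m$-th Best Project

Define
$$\mathcal S_m=\{y:\lambda(y)L_{m-1}(y)>c_m\},\qquad \kappa_m=\sup\{\kappa>0:\mathcal S_m\neq\emptyset\},$$
with $\sup\emptyset=0$. The threshold $\kappa_m$ depends only on $m$, $h$, $r$ and $k$. Also define
$$a(s)=\frac{-h'(s)}{(r+h(s))^2},\qquad A=\sup_{s<\bar s}a(s),\qquad \sigma=\frac{\pi+2}{2\sqrt2}.$$
The next proposition is the main result.

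**Proposition 1.** *Let $n\ge m\ge2$.*

*i. If $\kappa\ge\kappa_m$, then at all initial ages, every optimal strategy keeps fewer than $m$ projects.*

*ii. If $\kappa<\kappa_m$, there is a nonempty open set of initial ages $s_1<\dots<s_n$ on which every optimal strategy keeps exactly the $m$ best projects, begins with project $m$, and tries no other project until $m$ is discarded.*

*iii. The thresholds are positive and satisfy $(m-1)\kappa_m\ge m\kappa_{m+1}$. Moreover,*
$$\lim_{m\to\infty}m^2\kappa_m=\frac{(\pi+2)^2}{8}\,(r+k)\,A.$$

In the exponential model, $y\in\mathcal S_2$ says that the payoff from a single project is less than $(Gp-k-\kappa)/(Gp+r)$. This is Forand's condition, so the case $n=m=2$ gives his dichotomy. In that model the constant in part iii is
$$A=\frac{G^2\hat p(1-\hat p)}{(r+G\hat p)^2},\qquad \hat p=\max\Big\{\frac kG,\ \frac r{2r+G}\Big\}.$$

Part iii is a square-root law. For small $\kappa$, the largest portfolio that is ever optimal has about $\sigma\sqrt{(r+k)A/\kappa}$ projects. By part ii, there are initial states at which the experimenter holds the largest such portfolio and starts with its worst member.

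### 4.3 Optimal Experimentation Policy

A *culling plan* for a set $S$ of projects is defined recursively. If $S$ is a single project, the plan tries it for some time and discards it. Otherwise the plan:

1. stays with the winner within $S$ for some time;
2. splits $S$ into nonempty sets $S'$ and $S''$;
3. follows a culling plan for $S''$, with $S'$ idle, and then a culling plan for $S'$.

Any of these durations may be zero. A plan for $n$ projects has $2n-1$ *stages*, one for each set that appears in it.

It turns out that the sets can be taken to be intervals of ranks, with the worse part culled first. For $j\le m$, let $N_{jm}(u)=\#\{i:j\le i\le m,\ s_i\le u\}$. Raising the floor within $\{j,\dots,m\}$ from $y$ to $y'$, while maintaining $\{1,\dots,m\}$, has discount factor and cost
$$\delta_{jm}(y,y')=\exp\Big(-\int_y^{y'}N_{jm}(u)\lambda(u)\,du\Big),\qquad C_{jm}(y,y')=c_m\int_y^{y'}N_{jm}(u)\,\delta_{jm}(y,u)\,du.$$
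Define, by induction on $m-j$,
$$\begin{aligned}
\Phi_{jm}(y,\ell)&=\min_{y\le y'\le\bar s}\big\{C_{jm}(y,y')+\delta_{jm}(y,y')\,\Psi_{jm}(y',\ell)\big\},\\
\Psi_{mm}(y,\ell)&=\ell,\qquad \Psi_{jm}(y,\ell)=\min_{j\le i<m}\Phi_{i+1,m}\big(y,\Phi_{ji}(y,\ell)\big)\quad(j<m).
\end{aligned}\tag{4}$$
If $s_1\ge\bar s$, quitting immediately is optimal. The next result covers all other cases.

**Proposition 2.** *Suppose that $s_1<\bar s$.*

*i. Every optimal strategy is a culling plan, and some optimal strategy has $d_1\ge\dots\ge d_n$.*

*ii. The optimal payoff is $1-\Phi_{1n}(s_1,1)$, and the minimisers in (4) define an optimal strategy.*

*iii. For fixed $h,r,k,\kappa$ and $s_1$, a strategy whose payoff is within $\epsilon$ of the optimum can be found with a number of arithmetic operations and evaluations of $C_{jm}$ and $\delta_{jm}$ that is polynomial in $n$ and $1/\epsilon$.*

The Bellman equation for this problem has $n$ continuous state variables. Recursion (4) replaces it with $n(n+1)/2$ stopping problems, each with one state variable and one scalar parameter.

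## 5 Extensions

### 5.1 The Value of Going-with-the-Loser

Let $V^*$ be the optimal payoff. Let $V^W$ be the supremum of the payoffs of strategies that stay with the winner.

**Proposition 3.** *For all $n$, $\kappa$ and initial ages, $V^*\le2V^W$. For every $h$, $r$ and $k$, the factor $2$ cannot be lowered uniformly over $n$, $\kappa$ and initial ages, even when the projects are identical.*

A simple rule attains the guarantee. When the winner has age $y<\bar s$, maintain only the best $1+\lfloor(h(y)-k)/(2\kappa)\rfloor$ projects, or all of them if there are fewer. In other words, spend up to half of the winner's net flow return on maintenance.

### 5.2 Vanishing Maintenance Costs

Without maintenance costs it is optimal to stay with the winner. One might expect trials of losers to become rare as these costs fall. When projects are abundant, they do not.

**Proposition 4.** *Fix $h,r,k$ and $s<\bar s$, and let $t^*=(\log2)/(r+h(s))$. For each $\kappa$, let there be $n>1+\lambda(s)/\kappa$ projects of age $s$, and choose any optimal strategy. As $\kappa\to0$:*

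*i. $\sqrt\kappa\,M\to\sigma\sqrt{(r+k)a(s)}$, and $m(t)/M\to2/(\pi+2)$ for every $t>t^*$.*

*ii. The time spent on winners in $[0,t^*]$ tends to zero. For every $H>t^*$, so does the time spent on losers in $[t^*,H]$.*

*iii. The share of the expected discounted prize that comes from successes of losers tends to $1/2$.*

In the limit, an experimenter who keeps failing first culls about 61 percent of its portfolio, and then stays with the winner among the rest. Neither this fraction nor the share in part iii depends on the technology, the trial cost or the discount rate. The result concerns the frequency of going-with-the-loser: the differences in success rates between the projects involved shrink with $\kappa$.

## 6 Conclusion

With a common technology and a common maintenance cost, going-with-the-loser reaches every rank that is ever worth keeping. It can nearly double the experimenter's payoff, and it persists in large portfolios as maintenance costs vanish. The arguments use the fact that the only news before a success is continued failure. Projects that produce intermediate news, or that have different maintenance costs, are not covered here.

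## A Appendix

**Proof of Lemma 1.** Suppose that $y_j(t)>y_i(t')$, so that $i\ne j$. Choose small disjoint intervals $I\ni t$ and $I'\ni t'$, relatively open in $[0,d_j)$, with $y_j(\inf I)>y_i(\sup I')$. Give a small amount of $j$'s trial time in $I$ to $i$, and the same amount of $i$'s trial time in $I'$ to $j$. This is feasible with the same discarding dates.

The new paths are $y_i+e$ and $y_j-e$, where $e\ge0$ vanishes before $I$ and after $I'$ and is positive on an interval. Wherever $e>0$, the ages added to $i$ are all below the ages removed from $j$, so $D$ is strictly lower. By (1) the loss falls, a contradiction.

Suppose that $T=\infty$. After the last finite discarding date, the age on trial is nondecreasing by the first claim, and it is unbounded. All sufficiently late trials therefore have negative flow payoffs, and quitting is better. ∎

**Proof of Lemma 2.** For $m=1$, parts i and ii are trivial, so take $m\ge2$ in those parts.

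*Part i.* Suppose that the other projects receive total time $w>0$ in $(d-\epsilon,d)$. Reorder the trials in this interval so that those of $j$ come first, and discard $j$ at $d-w$. Nothing changes outside the interval.

Let $\Lambda=\sup\lambda$ and normalise $D(d-\epsilon)=1$. At each date the ages change by at most $2w$ in total, so $D$ changes by at most $2\Lambda w$. The loss changes by at most
$$w\big(2c_m\Lambda\epsilon-\kappa e^{-\Lambda\epsilon}\big).$$
Choose $\epsilon_m$ so that this is negative for all $\epsilon\le\epsilon_m$. Optimality then requires $w=0$.

*Part ii.* Suppose that another maintained project $i$ has $y_i(d)\ge y_j(d)$. By part i it is idle on some interval $(d-\epsilon,d)$. Discard $i$ at $d-\epsilon$, and from $d$ onwards give $j$ the trials and the discarding date of $i$. This does not raise $D$ and it saves maintenance costs, a contradiction.

*Part iii.* Part i and (3) give $\lambda(y_j(d))\ell(d)\ge c_m$. If the inequality were strict, inserting a further trial of $j$ at $d$ would lower the loss. ∎

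The asymptotic results rest on the following lemma.

**Lemma 3.** *Let there be $n>1+\lambda(s)/\kappa$ projects of age $s<\bar s$. The least loss $L_\infty(s)$ does not depend on $n$. With $R(s)=(\lambda(s)L_\infty(s)-c_1)/\kappa$, every optimal strategy satisfies $M-1\le R(s)\le M$. As $\kappa\to0$,*
$$\sqrt\kappa\,R(s)\to\sigma\sqrt{c_1a(s)}\qquad\text{and}\qquad\sqrt\kappa\,\sup_{s<\bar s}R(s)\to\sigma\sqrt{c_1A}.$$

**Proof.** Write $\lambda_0=\lambda(s)$. A short trial is profitable, so $M\ge1$. Letting $t\downarrow0$ in (3) gives $c_M\le\lambda_0L\le\lambda_0$. Hence $M<1+\lambda_0/\kappa<n$, and the least loss does not depend on $n$. Inserting a trial of an unused project at date $0$ gives $\lambda_0L\le c_{M+1}$. Thus $M-1\le R(s)\le M$.

*Step 1: rescaling.* Let $\alpha$ be either $a(s)$ or $A$, and put $\eta=\sqrt{\kappa/(c_1\alpha)}$. From now on, measure time in units of $1/\lambda_0$. Let $\eta z_i(t)$ be the time that project $i$ has received by $t$, so that $\eta\sum_i\dot z_i=1$. Put
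$$g(z)=\frac{1-\lambda(s+\eta z/\lambda_0)/\lambda_0}{\alpha\eta},\qquad \gamma(t)=\eta\sum_ig(z_i)\dot z_i.$$
The function $g$ is increasing, $g(0)=0$, and
$$D(t)=\exp\Big(-t+\alpha\eta\int_0^t\gamma\Big)\ge e^{-t}.\tag{5}$$
By (2), $\eta R(s)$ is the minimum over strategies of
$$J=\frac{\lambda_0-c_1}{c_1\alpha\eta}D(T)+\int_0^T\big[\eta(m(t)-1)+\gamma(t)\big]D\,dt.\tag{6}$$

If $\alpha=a(s)$ with $s$ fixed, then $g(z)\to z$ uniformly on bounded sets. If $\alpha=A$, then
$$g(z)\le\frac zA\,\sup\{a(y):y\le\bar s+\eta z/r\},$$
so $g(z)\le(1+o(1))z$ on bounded sets, uniformly in $s<\bar s$. In both cases there is a constant $\beta$ with $g(z)\le\beta z$ and $D(t)\le e^{-t/\beta}$. When $\alpha=A$, it does not depend on $s$.

Let $\tau=\log2$ and define
$$\psi(t)=\begin{cases}\sqrt{2(e^t-1)}&t\le\tau,\\ \sqrt2\,(1+t-\tau)&t\ge\tau.\end{cases}$$
The substitution $e^{-t}=\cos^2\theta$ gives $\psi=\sqrt2\tan\theta$ on $[0,\tau]$, and
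$$\int_0^\infty e^{-t}\psi\,dt=2\sqrt2\int_0^{\pi/4}\sin^2\theta\,d\theta+\sqrt2=\sigma.\tag{7}$$

*Step 2: upper bound.* Let $Q=\lceil\pi/(2\sqrt2\eta)\rceil$, $\theta_j=j\pi/(4Q)$ and $t_j=-2\log\cos\theta_j$. Then $t_Q=\tau$ and $t_j-t_{j-1}\le\eta\psi(t_j)$. For $j=1,\dots,Q$, try project $j$ on $[t_{j-1},t_j]$ and then discard it. Keep a reserve of $\lceil1/(\sqrt2\eta)\rceil$ other projects, and share time equally among them forever after $\tau$.

Under this strategy $\eta m(t)$ is bounded, and any project on trial at $t$ has $z_i\le\sqrt2(1+t)$. By (5) and the bounds in Step 1, $J$ exceeds by at most $o(1)$ the expression obtained by replacing $g(z)$ with $z$ and $D$ with $e^{-t}$. In that expression, project $j\le Q$ contributes at most
$$\eta(1-e^{-t_j})+\tfrac12\eta e^{-t_{j-1}}\psi(t_j)^2=2\eta\sin^2\theta_j+O(\eta^2).$$
The sum of these terms tends to $2\sqrt2\int_0^{\pi/4}\sin^2\theta\,d\theta$. The reserve contributes at most
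$$\frac1{\sqrt2}+\eta+\int_\tau^\infty\sqrt2\,(t-\tau)e^{-t}dt=\sqrt2+\eta.$$
By (7), $\eta R(s)\le\sigma+o(1)$. When $\alpha=A$, this holds uniformly in $s<\bar s$.

*Step 3: lower bound.* Fix $s$, let $\alpha=a(s)$, and consider optimal strategies. By Step 2, $J$ is bounded, so (5) and (6) give $T\to\infty$.

Let $\phi$ be locally absolutely continuous on $[0,\infty)$, with $\phi(0)=0$. Define
$$B_\phi(t,z)=1+(z-\phi(t))\,\phi'(t)+\tfrac12(z-\phi(t))^2\ \ge\ 1-\tfrac12\phi'(t)^2.\tag{8}$$
Fix $H>\tau$ and $K\ge\max\{1,\max_{[0,H]}\phi\}$, and let $\hat z_i=\min\{z_i,K\}$. On $[0,H]$ we have $(\hat z_i-\phi)\dot z_i\ge(\hat z_i-\phi)\dot{\hat z}_i$. The function $\frac12e^{-t}(\hat z_i-\phi)^2$ is nonnegative and vanishes at $0$. Integrating its derivative therefore gives
$$\int_0^{\min\{d_i,H\}}e^{-t}\big[1+(\hat z_i-\phi)\dot z_i\big]dt\ \ge\ \int_0^{\min\{d_i,H\}}e^{-t}B_\phi(t,\hat z_i)\,dt.$$
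Multiply by $\eta$ and sum over $i$. Since $g(z)\ge\min\{z,K\}-o(1)$ uniformly in $z\ge0$, equations (5) and (6) yield
$$\int_0^He^{-t}\Big[\phi(t)+\eta\sum_{i:\,d_i>t}B_\phi(t,\hat z_i)\Big]dt\ \le\ J+o(1).\tag{9}$$

Take $\phi=\psi$. For $t>\tau$, (8) gives $B_\psi\ge0$. For $0<t<\tau$ and $z\ge0$, the identity $\psi\psi'=e^t$ gives
$$B_\psi(t,z)=\frac{z^2}2+\frac{2-e^t}{\psi(t)}\,z\ \ge\ \frac{z^2}2.\tag{10}$$
Letting $\kappa\to0$ and then $H\to\infty$ in (9) shows that $\liminf J\ge\sigma$.

This proves the first limit. The second follows from the first and the uniform bound in Step 2. ∎

**Proof of Proposition 1.** I first show that $\mathcal S_m\neq\emptyset$ if and only if $\kappa<\kappa_m$. For fixed $y$, let
$$f(\kappa)=\lambda(y)L_{m-1}(y)-c_1-(m-1)\kappa.$$
The least loss is an infimum of nondecreasing affine functions of $\kappa$. So $f$ is concave on $[0,\infty)$ and continuous on $(0,\infty)$. If $f(\kappa)>0$, then $\lambda(y)>c_1$, and (2) with $\lambda_0=\lambda(y)$ gives $f(0)\ge0$. Hence $f$ is positive on $(0,\kappa]$ and slightly beyond. The claim follows by taking the union over $y$.

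*Part i.* Suppose that an optimal strategy keeps at least $m$ projects. By Lemmas 1 and 2, at some date $d$ it discards one of exactly $m$ projects, at some age $y$. The others are strictly younger, and $\lambda(y)\ell(d)=c_m$.

In particular $y<\bar s$, so an optimal strategy for $m-1$ projects of age $y$ runs some trials. Strict monotonicity gives $\ell(d)<L_{m-1}(y)$. Thus
$$\text{a discard from $m$ to $m-1$ projects occurs at an age in }\mathcal S_m.\tag{11}$$
This requires $\kappa<\kappa_m$.

*Part ii.* Let $y^*=\sup\mathcal S_m\le\bar s$. Choose $y'\in\mathcal S_m$ so close to $y^*$ that
$$m(y^*-y')<\epsilon_m\qquad\text{and}\qquad\lambda(y')<\lambda(y^*)+\kappa.$$
Choose $y''>y'$ with $\lambda(y'')L_{m-1}(y')>c_m$. Consider the open set of ages with $y'<s_1<\dots<s_n$ and $s_m<y''$, and take any optimal strategy.

It keeps at least $m$ projects. Indeed, the least loss $\ell_0$ with fewer can be attained using only projects $1,\dots,m-1$, and $\ell_0\ge L_{m-1}(y')$. Since $\lambda(s_m)\ell_0>c_m$, inserting a trial of project $m$ improves on it.

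It keeps at most $m$ projects. Let $d$ be the date of the discard from $m$ to $m-1$ projects. By (11) and Lemma 2, $c_m/\ell(d)\ge\lambda(y^*)$. A discard from $m+1$ to $m$ projects at a date $d'\in(0,d)$ would occur at an age $y$ with
$$\lambda(y)=\frac{c_{m+1}}{\ell(d')}\ge\frac{c_m}{\ell(d)}+\kappa>\lambda(y').$$
This is impossible, since all ages exceed $y'$. Every kept project is tried, so strict monotonicity shows that the kept projects are $1,\dots,m$.

At $d$ all their ages are at most $y^*$, by (11) and Lemma 2.ii. Hence $d<\epsilon_m$, and by Lemma 2.i only the project $j$ that is discarded at $d$ is tried in $(0,d)$.

Suppose that $j\ne m$. By Lemma 2.ii, project $j$ passes age $s_m$ at some date in $(0,d)$. Exchanging the roles of $j$ and $m$ from that date onwards gives an optimal strategy that tries two projects in $(0,d)$. This contradicts Lemma 2.i, so $j=m$.

*Part iii.* Suppose that $y\in\mathcal S_{m+1}$ at cost $\kappa$. Removing a project and raising the cost to $m\kappa/(m-1)$ cannot lower the least loss. So $y\in\mathcal S_m$ at the higher cost. This gives $(m-1)\kappa_m\ge m\kappa_{m+1}$.

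Let $R^*=\sup_{s<\bar s}R(s)$. If $m-1<R^*$, then $\lambda(s)L_{m-1}(s)\ge\lambda(s)L_\infty(s)>c_m$ for some $s$, so $\kappa<\kappa_m$. Conversely, if $\kappa<\kappa_m$, take $s\in\mathcal S_m$. Insertion shows that $M\ge m$ in Lemma 3, so $m-1\le R^*$.

Apply these two implications at $\kappa=(1\pm\epsilon)\sigma^2c_1A/m^2$. Since $\sqrt\kappa R^*\to\sigma\sqrt{c_1A}$, they show that $m^2\kappa_m\to\sigma^2c_1A$. The thresholds are thus positive for large $m$, and hence for all $m$. ∎

**Proof of Proposition 2.** *Part i.* Fix an optimal strategy. I prove the following claim by induction on $|S|$. Suppose that all members of $S$ are discarded in $[t_0,t_1]$, the last of them at $t_1$, and that only members of $S$ are tried in $(t_0,t_1)$. Then the strategy follows a culling plan for $S$ on $[t_0,t_1]$.

The claim is immediate for a single project. Otherwise let $d=\min_{i\in S}d_i$. Let $u$ be the largest date in $[t_0,d]$ such that the strategy stays with the winner within $S$ on $(t_0,u)$. If $u=d$, let $S''$ consist of one project discarded at $d$, with a plan of length zero, and apply the induction hypothesis to the rest.

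Suppose that $u<d$. There are dates $t\in(u,d)$, arbitrarily close to $u$, at which some $j\in S$ is tried with $y_j(t)>y:=\min_{i\in S}y_i(t)$. Fix such a $t$, and consider the members of $S$ that have age $y$ at $t$. By Lemma 2.i they are tried again. Let $v$ be the infimum of the dates after $t$ at which one of them is tried.

Lemma 1, applied to $j$, gives $v>t$. At $v$, a project of age $y$ is tried. Let $S''$ be the set of projects tried in $(t,v)$. It is a nonempty proper subset of $S$, and its members are older than $y$. By Lemma 1 they are all discarded by $v$. Hence $v=\max_{i\in S''}d_i$.

Along some sequence $t\downarrow u$ the set $S''$ is constant, and therefore so is $v$. Thus only $S''$ is tried in $(u,v)$. The members of $S'=S\setminus S''$ are idle there, so by Lemma 2.i none is discarded before $v$. Apply the induction hypothesis to $S''$ on $[u,v]$ and to $S'$ on $[v,t_1]$. This proves the claim, which applies to the set of all projects on $[0,T]$.

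By monotonicity the kept projects can be taken to be $1,\dots,M$. At each date, relabel the maintained projects in increasing order of age. By Lemma 2.ii each discard removes the oldest, so the sorted paths are continuous and nondecreasing. They form a strategy with the same $D$ and $m(\cdot)$, and with $d_1\ge\dots\ge d_n$.

*Part ii.* Write this sorted strategy as a culling plan, removing the projects that are not kept in the order $n,n-1,\dots,M+1$. At each split, $S''$ is discarded before $S'$. Every set is therefore an interval $\{j,\dots,m\}$, which splits into $S'=\{j,\dots,i\}$ and $S''=\{i+1,\dots,m\}$.

When the stage of $\{j,\dots,m\}$ begins, the maintained projects are $1,\dots,m$. The members of the set have ages $\max\{s_i,y\}$, where $y$ is the floor at which the set was split off (initially $s_1$). By Lemma 2.iii no project is tried beyond age $\bar s$.

A stage that ends at floor $y'$ turns a continuation loss $\ell$ into $C_{jm}(y,y')+\delta_{jm}(y,y')\ell$, which is increasing in $\ell$. By induction on $m-j$, $\Phi_{jm}(y,\ell)$ is therefore the least loss among such plans for $\{j,\dots,m\}$ that start at floor $y$ and are followed by loss $\ell$. The minima exist by continuity. Every such plan for $\{1,\dots,n\}$ is a strategy, and one of them is optimal. The loss from quitting is $1$, so the least loss is $\Phi_{1n}(s_1,1)$.

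*Part iii.* Let $1/\zeta$ be an integer. In (4), restrict floors to a grid of mesh $\zeta$ that starts at $s_1$. Round each value up to a multiple of $\zeta$, and treat values above $2$ as infinite. The resulting tables have $O(n^2\zeta^{-2})$ entries, each a minimum of $O(n+\zeta^{-1})$ terms. The computed value is an upper bound on the loss of the plan it selects.

Now round the floors of an optimal plan down to the grid. Since $N_{jm}\le n$, $c_m=O(n)$ and $C_{jm}\le c_m/r$, each $C_{jm}$ and $\delta_{jm}$ changes by $O(n^2\zeta)$. The plan has $2n-1$ stages, its continuation losses lie in $[0,1]$, and all discount factors are at most $1$. The accumulated error, including the rounding of values, is $O(n^3\zeta)$. Take $\zeta$ to be a small multiple of $\min\{\epsilon,1\}/n^3$. Then the cap of $2$ does not bind on this plan, and the computed value is within $\epsilon$ of the optimum. ∎

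**Proof of Proposition 3.** If $s_1\ge\bar s$, both payoffs are zero. Suppose that $s_1<\bar s$. For $y\in[s_1,\bar s)$, define
$$z=\frac{\lambda(y)-c_1}{\kappa},\qquad\rho=1-\frac{c_1}{\lambda(y)},\qquad q_i=\Big(1-\frac{i-1}z\Big)^+,\qquad N=\#\{i:s_i\le y\}.$$

*An upper bound on $V^*$.* Attach to each project $i$ an independent Poisson process on the ages above $s_i$, with intensity $\lambda(y)$. Give a point of process $i$ at age $y$ the value $X_i(y)=(1-c_i/\lambda(y))^+$. This equals $\rho q_i$ below $\bar s$ and is zero above it. Let $Z(y)$ be the largest value among all points at ages above $y$, and let $U(y)=\mathbf E Z(y)$.

Under any strategy, the first point is reached at date $t$ and on project $i$ with density $D\lambda(y_i)\dot y_i$. By (1), the payoff is the expectation of $1-c_{m(t)}/\lambda(y_i)$ at that point, counted as zero if no point is reached. The sorted optimal strategy of Proposition 2 tries $i$ only while $m(t)\ge i$. Hence $V^*\le U(s_1)$.

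Explicitly,
$$U(y)=\int_0^1\Big[1-\exp\Big(-\sum_i\int_y^{\bar s}\lambda(u)\mathbf 1\{u\ge s_i,\ X_i(u)>x\}\,du\Big)\Big]dx.$$
So $U$ is Lipschitz and $U(\bar s)=0$. Since $0\le Z(y)\le\rho$, for almost all $y$,
$$-U'=\lambda\sum_{i\le N}\mathbf E(\rho q_i-Z)^+\le\lambda(\rho-U)\sum_{i\le N}q_i.\tag{12}$$

*A strategy that stays with the winner.* Let $\mu=1+\lfloor z/2\rfloor$, which is nonincreasing in $y$. Raise the floor from $s_1$ to $\bar s$, maintaining the best $\min\{n,\mu\}$ projects, and then quit. Put $\hat N=\min\{N,\mu\}$ and $b=1-(\mu-1)/z\ge\frac12$. The continuation payoff $W(y)$ satisfies $W(\bar s)=0$ and
$$-W'\ge\hat N(\lambda-c_\mu-\lambda W)=\lambda\hat N(\rho b-W).\tag{13}$$

I claim that $\sum_{i\le N}q_i\le2b\hat N$. If $N\le\mu$, this follows from $q_i\le1\le2b$. Otherwise it is enough to show that
$$\sum_{j\ge0}(z-j)^+\le2\mu(z-\mu+1)\qquad\text{for }z\in[2\mu-2,2\mu].$$
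The left side is convex and the right side is affine. At the two endpoints the inequality reads $(\mu-1)(2\mu-1)\le2\mu(\mu-1)$ and $\mu(2\mu+1)\le2\mu(\mu+1)$. Both hold, which proves the claim.

Let $F=2W-U$. By (12), (13) and the claim,
$$-F'\ge\lambda\hat N(2bU-2W)\ge-\lambda\hat NF.$$
Thus $F(y)\exp(-\int_{s_1}^y\lambda\hat N)$ is nonincreasing, and it vanishes at $\bar s$. So $F(s_1)\ge0$, and $V^*\le2W(s_1)\le2V^W$.

*Sharpness.* Fix $n$. For small $\kappa$, give all projects the age $s$ at which $h(s)=k+n\kappa$, so that initially $z=n$. As $\kappa\to0$ we have $\bar s-s=O(\kappa)$. Write $\xi=\kappa^2/|h'(\bar s)|$.

Try the projects in the order $m=n,\dots,1$, discarding project $m$ when it reaches $z=m-1$. This takes time $O(\kappa)$, so $D\to1$ uniformly, and
$$V^*\ge(1-o(1))\,\xi\sum_{j=1}^n\frac{j^2}2\ge(1-o(1))\,\xi\,\frac{n^3}6.$$
Under a strategy that stays with the winner, all maintained projects have the same age. Since $D\le1$ and $m(z-m+1)\le(z+1)^2/4$,
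$$V^W\le(1+o(1))\,\xi\int_0^n\frac{(z+1)^2}4\,dz\le(1+o(1))\,\xi\,\frac{(n+1)^3}{12}.$$
Hence $\liminf_{\kappa\to0}V^*/V^W\ge2n^3/(n+1)^3$, which tends to $2$ as $n\to\infty$. ∎

**Proof of Proposition 4.** *Step 1: culling phases.* This step uses the original units of time. Let $\bar\lambda_t$ be the value of $\lambda$ at the winners' age. By Lemma 2.ii it is continuous on $[0,T)$.

In each stage of a culling plan, the age on trial rises while the projects outside the current set are frozen. A stage is therefore an interval of trials of winners followed by an interval of trials of losers, either of which may be empty. By Proposition 2, and ignoring finitely many dates, losers are tried on finitely many maximal intervals. Call these *phases*.

Consider a phase $(t_0,v)$. No winner ages during it, so $\bar\lambda_t$ equals a constant $\bar\lambda$. Also $v<T$, because a single project remains just before $T$. Winners are tried just after $v$. By Lemma 1, every project tried during the phase is thus discarded by $v$.

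Take $t\in[t_0,v)$ and a small $\epsilon>0$. Move the trials of $(v,v+\epsilon)$ forward to start at $t$, and postpone all trials and discards in $(t,v]$ by $\epsilon$. The two blocks involve disjoint sets of projects, and nothing changes after $v+\epsilon$. The first-order change in the loss must be nonnegative, so
$$c_{m(t)}D(t)-c_{m(v)}D(v)-\bar\lambda\int_t^vc_{m(x)}D\,dx\ge0.$$
The first two terms equal $\int_t^vc_{m(x)}\lambda_xD\,dx+\kappa\sum_{t<d_j\le v}D(d_j)$. Outside the phases, $\lambda_x=\bar\lambda_x$ almost everywhere. Summing over phases gives, for every $u<T$,
$$c_1\int_u^T(\bar\lambda_x-\lambda_x)D\,dx\le\kappa\sum_{j:\,d_j>u}D(d_j).\tag{14}$$

From here on, use the units and notation of the proof of Lemma 3, with $\alpha=a(s)$. The date $t^*$ becomes $\tau$. That lemma gives $J\to\sigma$ and $\eta M\to\sigma$, which is the first claim of part i. By (5) and (6), $\int_0^H\gamma$ is bounded for each $H$. Hence $D(t)\to e^{-t}$ uniformly on bounded sets. Let $w(t)=\min\{z_i(t):d_i>t\}$, which is nondecreasing.

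*Step 2: the size of the portfolio.* Fix $u\ge\tau$ and let $I(u)=\int_u^\infty e^{-t}\eta m(t)\,dt$. Apply (9) with $\phi(t)=\psi(t)+\epsilon(t-u)^+$, where $0<|\epsilon|<1$. Use $B_\phi\ge0$ before $u$, and (8) after $u$. Since $\eta m(t)$ is bounded, letting $\kappa\to0$ and then $H\to\infty$ gives
$$\limsup_{\kappa\to0}\Big[\epsilon e^{-u}-\Big(\sqrt2\,\epsilon+\frac{\epsilon^2}2\Big)I(u)\Big]\le0.$$
Letting $\epsilon\to0$ from each side shows that $I(u)\to e^{-u}/\sqrt2$ for every $u\ge\tau$. Since $m(\cdot)$ is monotone, $\eta m(t)\to1/\sqrt2$ for every $t>\tau$. As $1/(\sqrt2\sigma)=2/(\pi+2)$, part i follows.

*Step 3: winners before $\tau$.* Take $\phi=\psi$ in (9). By (7), (10) and $J\to\sigma$,
$$\int_0^\tau\eta m(t)\min\{w(t),1\}^2dt\to0.$$
By Step 2, $\eta m(t)$ is eventually bounded away from zero on $[0,\tau]$. Since $w$ is monotone, $w(u)\to0$ for each $u<\tau$. A winner tried before $u$ has $z_i\le w(u)$. The time spent on winners before $u$ is therefore at most $\eta Mw(u)$, which tends to zero. Now let $u\uparrow\tau$.

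*Step 4: losers after $\tau$.* Fix $\tau<u<H$. In the new units, (14) gives, for every $H'>u$,
$$\int_u^T\big(\gamma-g(w)\big)D\,dt\le\eta\sum_{j:\,d_j>u}D(d_j)\le\eta\big(m(u)-m(H')\big)+\eta MD(H').$$
The right side tends to $\sigma e^{-H'}$. Since $H'$ is arbitrary, the left side tends to zero. Moreover, $\gamma-g(w)=\eta\sum_i(g(z_i)-g(w))\dot z_i$ is a sum of nonnegative terms.

The values $w(H)$ are eventually bounded, because $g(w(H))\le\int_H^{H+1}\gamma$, $g$ is increasing, and $g(z)\to z$. Hence, for fixed $\epsilon>0$, eventually $g(w+\epsilon)-g(w)\ge\epsilon/2$ on $[u,H]$. The time spent in $[u,H]$ on projects with $z_i>w+\epsilon$ therefore tends to zero.

By Step 1, each project is tried in at most one phase, and $w$ is constant during that phase. The time spent on projects with $w<z_i\le w+\epsilon$ is thus at most $\eta M\epsilon$. Letting $\epsilon\to0$ and then $u\downarrow\tau$ completes part ii.

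*Step 5: the share of losers.* The expected discounted prize has density $(\lambda_t-r)D/\lambda_0$, which is at most $e^{-t/\beta}$. Since $\lambda_t/\lambda_0=1-\alpha\eta\gamma(t)$, this density converges in $L^1$ to $(h(s)/\lambda_0)e^{-t}$. By part ii, the share that comes from losers tends to $\int_0^\tau e^{-t}dt=\frac12$. ∎
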